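\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MFW}{\textsf{Meta-Frank-Wolfe}}

\title{Online Continuous Submodular Maximization in One Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Chen, Hassani and
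Karbasi that \MFW{} has $(1-1/e)$-regret $O(\sqrt T)$ on monotone
DR-submodular rewards. We join the iterates of each round by line segments and
integrate one inequality along the resulting path. The proof consists of three
displayed formulas. It uses no descent lemma, recursion or separate
discretization argument, and it yields the full bound, with a smaller constant,
for every number of Frank-Wolfe steps. We also show by example that the
gradient bound in the theorem has to hold at the points that the algorithm
queries. This is automatic when the origin is feasible, and is otherwise a
necessary correction to the original statement.
\end{abstract}

\section{Introduction}

Many learning systems must act before they know how their actions will be
rewarded. Online optimization models this as a repeated game, and it is well
understood when the rewards are concave \citep{hazan2016}. Rewards with
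diminishing returns need not be concave. Nevertheless, \citet{chen2018} showed
that a learner can asymptotically collect a $(1-1/e)$ fraction of the reward of
the best fixed action $\x^*$. Their main result (their Theorem~1) says that
\MFW{}, run with $K$ steps per round, plays points $\x_1,\dots,\x_T$ with
\begin{equation}\label{eq:chk}
(1-1/e)\sum_{t=1}^T f_t(\x^*)-\sum_{t=1}^T f_t(\x_t)
\le -e^{-1}\sum_{t=1}^T f_t(0)+2DG\sqrt T+\frac{\beta R^2T}{2K}.
\end{equation}
Here $D$ and $R$ are the diameter and radius of the feasible set, $G$ bounds
the gradients, and $\beta$ is the smoothness of the rewards $f_t$.

Even in its most economical form, the standard proof of \eqref{eq:chk} has five
parts: (i) a bound on the optimality gap by a linear function; (ii) the descent
lemma, a quadratic estimate proved by integrating along a segment; (iii) a
recursion for the gap over the $K$ steps; (iv) the solution of that recursion,
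with its accumulated errors; and (v) a comparison of $(1-1/K)^K$ with $1/e$.
Continuous-time analyses are shorter, but they treat an idealized algorithm and
are followed by a second analysis for finite $K$ \citep{harvey2020,du2022}.

In this work, we observe that parts (iii)--(v) are unnecessary. If the integral
that proves (ii) is taken along all $K$ segments at once, with the weight
$e^{s-1}$ familiar from continuous greedy, then it already gives \eqref{eq:chk}.

\paragraph{Our contributions}
For monotone DR-submodular rewards and a convex feasible set that need not be
down-closed, we obtain the following.
\begin{itemize}
\item We prove \eqref{eq:chk} for the unmodified algorithm and every $K$
(Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, is one use of
the mean value theorem and one integral. Like the original, it takes the regret
of a linear learner as its input. We include the standard proof of that bound
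as well.
\item We settle how $G$ must be read. \citet{chen2018} define it over the
feasible set, but their proof applies it to gradients at points that can be
infeasible. We show that \eqref{eq:chk} can then fail for \MFW{}
(Proposition~\ref{prop:example}), although a different algorithm attains it
(Theorem~\ref{thm:surrogate}). Neither result is used in the proof of
Theorem~\ref{thm:main}.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

\paragraph{Order and Domain}
Inequalities between vectors are entrywise, and $\x\vee\y$ is the entrywise
maximum. Rewards are defined on a box $\cX=\prod_{i=1}^n[0,b_i]$. The feasible
set $\cP\subseteq\cX$ is nonempty, compact and convex.

\paragraph{Radius and Diameter}
All norms are Euclidean. We put $R=\max_{\x\in\cP}\|\x\|$ and
$D=\max_{\x,\y\in\cP}\|\x-\y\|$.

\paragraph{Smoothness}
We call $f$ \emph{$\beta$-smooth} when $\nabla f$ is $\beta$-Lipschitz on $\cX$.

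\subsection{Submodularity}

A differentiable $f:\cX\to\mathbb R$ is \emph{monotone} if $\x\le\y$ implies
$f(\x)\le f(\y)$, or equivalently if $\nabla f\ge0$. It is
\emph{DR-submodular} if $\x\le\y$ implies $\nabla f(\x)\ge\nabla f(\y)$. We use
nothing about these functions beyond the two definitions.

\subsection{Online Continuous Submodular Maximization}

In round $t=1,\dots,T$, the learner plays $\x_t\in\cP$, then sees a monotone
DR-submodular $f_t$ and earns $f_t(\x_t)$. Let $\x^*$ maximize $\sum_t f_t$
over $\cP$. The \emph{$(1-1/e)$-regret} is the left side of \eqref{eq:chk}.

A \emph{linear learner} selects $\bv_t\in\cP$ and then sees a vector $\g_t$.
Its regret is $\max_{\y\in\cP}\sum_t\ip{\g_t}{\y-\bv_t}$.
Regularized-Follow-The-Leader (RFTL), with a continuous strictly convex
regularizer $\psi$ and a step size $\eta>0$, selects
\[
\bv_t=\argmax_{\bv\in\cP}\Big\{\sum_{\tau<t}\ip{\g_\tau}{\bv}-\psi(\bv)/\eta\Big\}.
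\]
The following bound is standard \citep{hazan2016}. It holds for every sequence
of vectors, so $\g_t$ may depend on the learner's choices.

\begin{lem}[Proof in Appendix~\ref{app:rftl}]\label{lem:rftl}
Suppose $\|\g_t\|\le G$ for all $t$, and let $\bc\in\cP$. Then RFTL with
$\psi(\bv)=\|\bv-\bc\|^2/2$ and $\eta=D/(G\sqrt T)$ has regret at most
$DG\sqrt T$. (If $DG=0$, every learner has regret zero.)
\end{lem}

\section{Algorithms and Main Results}

We first state the guarantee for \MFW{} and then examine its gradient bound.

\subsection{$(1-1/e)$ Guarantee via \MFW}

Algorithm~\ref{alg:mfw} builds its action by walking from the origin in $K$
steps. Each step is chosen by its own linear learner. Once $f_t$ is known, that
learner is shown the gradient at the point where its step began.

\begin{algorithm}[ht]
\caption{\MFW{} \citep{chen2018}}\label{alg:mfw}
\begin{algorithmic}[1]
\Require feasible set $\cP$, horizon $T$, linear learners
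$\mathcal E^0,\dots,\mathcal E^{K-1}$ over $\cP$
\For{$t=1,\dots,T$}
\State Obtain $\bv_t^k\in\cP$ from $\mathcal E^k$ for $0\le k<K$
\State Set $\x_t(k)=\frac1K\sum_{j<k}\bv_t^j$ for $0\le k\le K$
\State Play $\x_t=\x_t(K)\in\cP$ and observe $f_t$
\State Show $\g_t^k=\nabla f_t(\x_t(k))$ to $\mathcal E^k$ for $0\le k<K$
\EndFor
\end{algorithmic}
\end{algorithm}

We view the walk as a motion over the time interval $[0,1]$, with velocity
$\bv_t^k$ between times $k/K$ and $(k+1)/K$. Let $\Delta(s)$ be the gap to
$\x^*$ at time $s$, summed over all rounds. Ideal continuous greedy would
achieve $\Delta+\Delta'\le0$. \MFW{} misses this by at most two terms: the
regret of the learner that is currently steering, and the drift of the gradient
since the current step began. These become the last two terms of the bound.

\begin{thm}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $f_1,\dots,f_T$ be monotone, DR-submodular and $\beta$-smooth, and let
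$K\ge1$. If each linear learner in Algorithm~\ref{alg:mfw} has regret at most
$r$, then
\[
(1-1/e)\sum_{t=1}^T f_t(\x^*)-\sum_{t=1}^T f_t(\x_t)
\le -e^{-1}\sum_{t=1}^T f_t(0)+(1-1/e)\,r+\frac{\beta R^2T}{2K}.
\]
\end{thm}

Suppose that $\|\g_t^k\|\le G$ for all $t$ and $k$. The value $r=2DG\sqrt T$,
which \citet{chen2018} use for RFTL, gives \eqref{eq:chk}.
Lemma~\ref{lem:rftl} allows $r=DG\sqrt T$, so the constant $2$ in
\eqref{eq:chk} can be replaced by $1-1/e$. For nonnegative rewards and
$K=\lceil\sqrt T\rceil$, the $(1-1/e)$-regret is $O(\sqrt T)$.

\subsection{$(1-1/e)$ Guarantee with Gradients Bounded Only on $\cP$}

\citet{chen2018} print their theorem with $G$ equal to
\[
G_\cP=\max_{1\le t\le T}\ \max_{\x\in\cP}\|\nabla f_t(\x)\|.
\]
If $0\in\cP$, every $\x_t(k)$ lies in $\cP$ by convexity. We may then take
$G=G_\cP$, and Theorem~\ref{thm:main} gives the statement exactly as printed.
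If $0\notin\cP$, the points $\x_t(k)$ can be infeasible. The original proof
then needs $\|\g_t^k\|\le G$, just as ours does, when it invokes the RFTL
bound. The choice $G=\max_t\|\nabla f_t(0)\|$ is always valid, because
$0\le\g_t^k\le\nabla f_t(0)$. The choice $G=G_\cP$ is not.

\begin{prop}[Proof in Appendix~\ref{app:example}]\label{prop:example}
There are nonnegative rewards satisfying the hypotheses of
Theorem~\ref{thm:main}, with $\cP$ a probability simplex, for which
Algorithm~\ref{alg:mfw} with RFTL learners violates \eqref{eq:chk} with
$G=G_\cP$ for all large $K$. This holds for all step sizes and all regularizers
that are invariant under permutations of the coordinates, including
$\|\bv\|^2/2$ and the negative entropy.
\end{prop}

The failure is specific to the algorithm. A single learner run on concave
surrogates of the rewards meets the printed bound on every feasible set. We
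make no claim about the cost of computing these surrogates.

\begin{thm}[Proof in Appendix~\ref{app:surrogate}]\label{thm:surrogate}
For rewards as in Theorem~\ref{thm:main}, there is a deterministic online
algorithm that, given $T$ and $G_\cP$, achieves
\[
(1-1/e)\sum_{t=1}^T f_t(\x^*)-\sum_{t=1}^T f_t(\x_t)
\le -e^{-1}\sum_{t=1}^T f_t(0)+DG_\cP\sqrt T.
\]
\end{thm}

\section{Related Work}

\paragraph{Submodular functions.}
The differential inequality behind the constant $1-1/e$ comes from the
continuous greedy algorithm \citep{vondrak2008,calinescu2011}.
\citet{bian2017} analyzed its Frank-Wolfe form for DR-submodular functions. Our
inequality \eqref{eq:gap} is the usual gap bound of these works. The closest
argument to ours is that of \citet{du2022}, who treats the offline problem with
the Lyapunov function $e^s(f(\x(s))-f(\x^*))$ in continuous time and handles
the discrete algorithm in a second phase. We use the same function, summed over
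rounds. Our contribution is to apply it directly to the polygonal path of the
discrete online algorithm, so that one phase suffices.

\paragraph{Online submodular optimization.}
Assigning a learner to each step of an offline algorithm is the meta-action
idea of \citet{streeter2008}, which \citet{golovin2014} applied to continuous
greedy. \citet{harvey2020} analyze an online continuous greedy in continuous
time and then discretize it. \citet{niazadeh2021} and \citet{pedramfar2024a}
recover the rate of \citet{chen2018} within more general frameworks.
\citet{zhang2022} integrate gradients with the weight $e^{s-1}$ along the ray
from the origin to the action, and \citet{pedramfar2024b} develop this into a
general reduction to linear optimization. That route also gives $O(\sqrt T)$
regret, but for a different algorithm, so it does not prove \eqref{eq:chk} for
\MFW. Our computation replaces the ray by the path of the algorithm.

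\paragraph{Infeasible queries and concave surrogates.}
\citet{pedramfar2023} distinguish algorithms that query only feasible points
from those that do not. \citet{pedramfar2027} prove that, over general convex
sets, the former need exponentially many queries to improve on the ratio $1/2$.
Proposition~\ref{prop:example} concerns a separate issue: infeasible queries
are allowed, but the gradients there are not controlled by $G_\cP$. The
function $\hat f$ in Appendix~\ref{app:surrogate} is the continuous analogue of
the extension $f^*$ of \citet{calinescu2007}, who proved the corresponding
$1-1/e$ comparison for set functions. Online learning on concave surrogates
appears as a baseline in \citet{chen2018} and is studied by
\citet{sisalem2023}.

\section{Conclusion}

We showed that the regret bound of \MFW{} follows from one integral along the
path traced by its iterates. The factor $1-1/e$, the term in $f_t(0)$ and the
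cost of taking finitely many steps all come out of that integral. We also
showed that the gradient bound must cover the queried points when the origin is
infeasible.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $f$ be monotone and DR-submodular, and let $\p,\z,\y\in\cX$ with
$\p\le\z$. The mean value theorem gives a point $\boldsymbol\xi$ on the segment
from $\z$ to $\y\vee\z$ such that
\begin{equation}\label{eq:gap}
f(\y)-f(\z)\le f(\y\vee\z)-f(\z)
=\ip{\nabla f(\boldsymbol\xi)}{(\y\vee\z)-\z}\le\ip{\nabla f(\p)}{\y}.
\end{equation}
The last step uses $0\le\nabla f(\boldsymbol\xi)\le\nabla f(\p)$ and
$0\le(\y\vee\z)-\z\le\y$.

For $k/K\le s\le(k+1)/K$, put $\z_t(s)=\x_t(k)+(s-k/K)\bv_t^k$. This is a
nondecreasing path in $\cX$ from $\z_t(0)=0$ to $\z_t(1)=\x_t$. The gap
$\Delta(s)=\sum_t\big(f_t(\x^*)-f_t(\z_t(s))\big)$ is continuous and piecewise
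$C^1$, and $\Delta'(s)=-\sum_t\ip{\nabla f_t(\z_t(s))}{\bv_t^k}$ inside the
$k$-th piece. There, \eqref{eq:gap} with $(\p,\z,\y)=(\x_t(k),\z_t(s),\x^*)$
gives
\begin{equation}\label{eq:diff}
\Delta(s)+\Delta'(s)
\le\sum_{t=1}^T\ip{\g_t^k}{\x^*-\bv_t^k}
+\sum_{t=1}^T\ip{\g_t^k-\nabla f_t(\z_t(s))}{\bv_t^k}
\le r+\beta R^2T\Big(s-\frac kK\Big),
\end{equation}
because $\mathcal E^k$ has regret at most $r$, $\|\bv_t^k\|\le R$, and
$\|\g_t^k-\nabla f_t(\z_t(s))\|\le\beta R(s-k/K)$.

Multiply \eqref{eq:diff} by $e^{s-1}$ and integrate. This weight is at most $1$
and has integral $1-1/e$, while $s-k/K$ has mean $1/(2K)$ on every piece. Hence
\[
\Delta(1)-e^{-1}\Delta(0)=\int_0^1e^{s-1}\big(\Delta(s)+\Delta'(s)\big)\,ds
\le(1-1/e)\,r+\frac{\beta R^2T}{2K}.
\]
The left side equals
$(1-1/e)\sum_tf_t(\x^*)-\sum_tf_t(\x_t)+e^{-1}\sum_tf_t(0)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rftl}}\label{app:rftl}

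\begin{proof}
Let $H_t(\y)=\sum_{\tau\le t}\ip{\g_\tau}{\y-\bv_\tau}-\|\y-\bc\|^2/(2\eta)$.
The quadratic $H_{t-1}$ has Hessian $-I/\eta$ and is maximized over $\cP$ at
$\bv_t$, so $\ip{\nabla H_{t-1}(\bv_t)}{\y-\bv_t}\le0$ for $\y\in\cP$.
Expanding it around $\bv_t$ gives, for every $\y\in\cP$,
\[
H_t(\y)\le H_{t-1}(\bv_t)-\frac{\|\y-\bv_t\|^2}{2\eta}+\ip{\g_t}{\y-\bv_t}
\le\max_\cP H_{t-1}+\frac{\eta G^2}{2}.
\]
Since $\max_\cP H_0=0$, we get $\max_\cP H_T\le\eta G^2T/2$. The regret is
therefore at most $D^2/(2\eta)+\eta G^2T/2=DG\sqrt T$.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

The first reward will be constant on $\cP$ but steep near the origin. It
misleads most of the learners for the rest of the game.

\begin{proof}
Take $T=1000$, $n=36T$, $\cX=[0,1]^n$ and $\cP=\{\x\ge0:\sum_ix_i=1\}$. Let
$\ba=\mathbf 1+3T(\be_1+\be_2+\be_3)$, where the $\be_i$ are the standard basis
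vectors. Writing $u_+=\max\{u,0\}$, define
\[
f_1(\x)=1-(1-\ip{\ba}{\x})_+^2,\qquad f_t(\x)=\ip{\be_n}{\x}\quad(2\le t\le T).
\]
We have $\nabla f_1(\x)=2(1-\ip{\ba}{\x})_+\,\ba$. Thus all rewards are
nonnegative, monotone, DR-submodular and $\beta$-smooth with
$\beta=2\|\ba\|^2$, and they vanish at the origin. On $\cP$ we have
$\ip{\ba}{\x}\ge1$, so $f_1=1$ and $\nabla f_1=0$ there. Hence $G_\cP=1$,
$D=\sqrt2$ and $R=1$, and the best fixed action $\be_n$ earns $T$.

By symmetry and strict convexity of its regularizer, every learner selects
$\mathbf 1/n$ in round~$1$. So $\ip{\ba}{\x_1(k)}=5k/(4K)$. Fix $k\le2K/3$.
Then $\g_1^k=\lambda\ba$ with $\lambda\ge1/3$, and each of the first three
entries of $\g_1^k$ exceeds the last by at least $T$. All later gradients equal
$\be_n$. In every round $t\ge2$, each of the first three entries of
$\sum_{\tau<t}\g_\tau^k$ therefore still exceeds the last. It follows that each
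of the first three entries of $\bv_t^k$ is at least its last entry, since
otherwise swapping the two would increase the RFTL objective. Thus
$\ip{\be_n}{\bv_t^k}\le1/4$.

This applies to at least two thirds of the learners, so
$f_t(\x_t)\le\frac23\cdot\frac14+\frac13=\frac12$ for $t\ge2$. The left side of
\eqref{eq:chk} is then at least $(1-1/e)T-(T+1)/2>131$. For $K\ge\beta T/2$,
the right side with $G=G_\cP$ is at most $2\sqrt{2T}+1<91$.
\end{proof}

\section{Proof of Theorem~\ref{thm:surrogate}}\label{app:surrogate}

\begin{proof}
Fix $f=f_t$ and let
$\hat f(\y)=\min_{\p\in\cX}\{f(\p)+\ip{\nabla f(\p)}{\y}\}$. This function is
finite and concave on $\mathbb R^n$. By \eqref{eq:gap} with $\z=\p$, we have
$f\le\hat f$ on $\cX$. Taking $\p=s\y$ in the minimum shows that, for
$\y\in\cX$,
\[
(1-1/e)\hat f(\y)\le\int_0^1e^{s-1}\big(f(s\y)+\ip{\nabla f(s\y)}{\y}\big)\,ds
=f(\y)-e^{-1}f(0).
\]
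For $\x\in\mathbb R^n$ define
\[
h_t(\x)=\max_{\y\in\cP}\big\{(1-1/e)\hat f(\y)+e^{-1}f(0)-G_\cP\|\x-\y\|\big\}.
\]
The expression in braces is jointly concave in $(\x,\y)$ and $G_\cP$-Lipschitz
in $\x$. So $h_t$ is concave and has, at every point, a supergradient of norm
at most $G_\cP$. For $\x\in\cP$,
\begin{equation}\label{eq:squeeze}
(1-1/e)f_t(\x)+e^{-1}f_t(0)\le h_t(\x)\le f_t(\x).
\end{equation}
The lower bound follows by taking $\y=\x$. For the upper bound, the expression
in braces is at most $f(\y)-G_\cP\|\x-\y\|$, which is at most $f(\x)$ because
$f$ is $G_\cP$-Lipschitz on the convex set $\cP$.

Let $\x_t$ be the choice of the learner of Lemma~\ref{lem:rftl} with
$G=G_\cP$, and show it a supergradient $\g_t$ of $h_t$ at $\x_t$. By
\eqref{eq:squeeze} and concavity,
\begin{align*}
\sum_{t=1}^T\big((1-1/e)f_t(\x^*)+e^{-1}f_t(0)-f_t(\x_t)\big)
&\le\sum_{t=1}^T\big(h_t(\x^*)-h_t(\x_t)\big)\\
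&\le\sum_{t=1}^T\ip{\g_t}{\x^*-\x_t}\le DG_\cP\sqrt T.\qedhere
\end{align*}
\end{proof}

\end{document}
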